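\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Mean-field limit of the KPZ exponents]{Mean-field limit of the KPZ exponents for the ground state of a Poisson--Gumbel directed polymer}
\author{Claude}
\date{Autonomous unpublished manuscript}

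\begin{abstract}
We study the ground state of a directed polymer in $d$ transversal dimensions, with quadratic elastic energy, in an environment made of independent Poisson layers of intensity $e^{-v}\,\d x\,\d v$. For this short-range model, we prove that the fluctuation and wandering exponents, defined as upper limits, converge to their mean-field values $0$ and $1/2$ as $d\to\infty$. The error is $O(\log\log d/\log d)$. The length of the polymer is sent to infinity before the dimension. The proof starts from a log-concavity property of the environment seen from the optimal path. We use it to compare two ways of avoiding this path. A shear in one direction costs the elastic energy of a single coordinate, whereas a detour with prescribed ends costs that of all $d$ coordinates.
\end{abstract}
\maketitle

\section{Introduction}\label{s.intro}

The purpose of this paper is to show that the scaling exponents of a short-range disordered system, the ground state of a particular directed polymer, approach those of mean-field theory as the dimension grows. Mean-field glasses are studied in the hope that they describe short-range systems in high dimension. For the free energy of the Edwards--Anderson model, this is now a theorem; see \cite{MMP} and the references there. The proof in \cite{MMP} rests on a conditioning argument of Aronow and Lopatto \cite{AL}, in the form given to it by Boursier and Mourrat \cite{BM}. Exponents raise a further difficulty. They depend on scales that are arbitrarily large compared with the dimension, and an approximation of the free energy density says nothing about them.

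Directed polymers are a basic test case. Their ground state on a tree has fluctuation exponent $0$ \cite{DS}, and the large-dimension replica theory for short-range disorder predicts diffusive paths \cite{MP}. In finite dimension, their exponents are expected to be those of the Kardar--Parisi--Zhang (KPZ) class, whose dependence on the dimension has been debated since the 1980s.

We now describe the model. Let $(\Pi_t)_{t\in\Z}$ be independent Poisson point processes on $\R^d\times\R$ with intensity $e^{-v}\,\d x\,\d v$. We call $\Pi_t$ the layer $t$. It is the extremal process of a random energy model whose states are spread uniformly over $\R^d$. For integers $s<t$, a \emph{path} on $[s,t]$ is a continuous map $\ga:[s,t]\to\R^d$, affine between consecutive points of $\frac12\Z$, such that for every integer $u\in(s,t]$ there is $(x_u,v_u)\in\Pi_u$ with $\ga(u-\frac12)=x_u$. We set
\begin{equation}\label{e.def.L}
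 \cA(\ga):=\sum_{u=s+1}^tv_u-\frac12\int_s^t|\dot\ga|^2,
 \qquad
 L_{s,t}(x,y):=\max_{\ga(s)=x,\ \ga(t)=y}\cA(\ga).
\end{equation}
Let $L_n:=L_{0,n}(0,0)$, and let $\ga_n$ be the corresponding maximizer, or geodesic. The limit $p:=\lim_n\E L_n/n$ exists and is finite (Lemma~\ref{l.rough}). We define the fluctuation and wandering exponents by
\[
 \chi(d):=\limsup_{n\to\infty}\frac{\log\Var L_n}{2\log n},
 \qquad
 \zeta(d):=\limsup_{n\to\infty}\frac{\log\E\max_{[0,n]}|\ga_n|^2}{2\log n}.
\]

\begin{theorem}[Mean-field limit of the exponents]\label{t.main}
There are absolute constants $d_0$ and $c>0$ such that the following holds for the model \eqref{e.def.L}. Let $d\ge d_0$ and
\[
 \theta>\al_d:=\frac{24\log\log d}{\log d}.
\]
For every $n$ large enough, depending on $d$ and $\theta$, we have
\begin{equation}\label{e.main}
 \E\exp\Bigl(\frac{|L_n-np|}{n^\theta}\Bigr)\le2
 \qquad\text{and}\qquad
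 cn\le\E\max_{[0,n]}|\ga_n|^2\le n^{1+\theta}.
\end{equation}
Moreover, $0\le\chi(d)\le\al_d$ and $\frac12\le\zeta(d)\le\frac{1+\al_d}2$. In particular, $\chi(d)\to0$ and $\zeta(d)\to\frac12$ as $d\to\infty$.
\end{theorem}

Three scenarios have been proposed for the KPZ exponents: that they do not depend on $d$ \cite{KZ}, that $\chi(d)$ decays like $1/d$ \cite{KK,WK}, and that $\chi(d)$ vanishes above a critical dimension. See \cite{Alex,LGO,NP} for accounts of the debate. For our model, Theorem~\ref{t.main} excludes the first scenario and proves the limiting statement shared by the other two. It does not decide between these two, and we do not expect the rate $\al_d$ to be sharp.

For first-passage percolation and polymers in general dimension, the classical concentration bounds improve on the scale $\sqrt n$ by a logarithmic factor \cite{AZ,BKS}. A power saving, that is, an exponent $\frac12-\ep$ for some $\ep>0$, was obtained for rotationally invariant first-passage percolation by Basu, Sidoravicius and Sly \cite{BSS2} in the plane, and by Armstrong and Bou-Rabee \cite{AB} in every dimension. We know of no earlier bound that tends to zero with the dimension for a short-range ground-state problem of this kind.

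The choice of model matters. We use the shear invariance of a Poisson environment with quadratic action, as in \cite{BCK}, and convexity properties of the Gumbel law, which also underlies the solvable mean-field polymer of \cite{BD}. We make no claim about lattice models or positive temperature.

\medskip
\noindent\textbf{Proof ideas.} In \cite{AL} and \cite[Section~5]{BM}, the disorder is log-concave given a sampled configuration, and a transitive symmetry removes the conditioning. An external field breaks this symmetry, and \cite{BM} restores it by fixing the magnetization. Here the translations of the layers act transitively on positions, and it is the elastic energy that breaks the symmetry. Since this energy is quadratic, the optimal path enters the conditioned law affinely. We can therefore treat the path as one more log-concave variable and integrate it out. It follows that the energy gap between the optimal path and a family of competitors has a log-concave tail. Such a gap is unlikely to be much larger, or much smaller, than its mean.

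We work with a time-periodic version of the model. Let $T(k)$ be the mean square displacement of the optimal path over a time $k$, per coordinate and per unit time. Let $\Gamma(k)$ be the mean cost of avoiding this path during a time $k$. Up to errors from other scales and powers of $\log d$, we prove three estimates.
\begin{enumerate}
\item $\Gamma(k)\lesssim T(k)$, because a shear in one coordinate produces a disjoint path.
\item $|L_k-kp|\lesssim d\,\Gamma(k)$, because disjoint near-optimal paths force concentration.
\item A detour of duration $k$ that leaves and rejoins the optimal path in prescribed short windows costs at least a multiple of $d\,T(k)$. Indeed, it must cover the same displacement as the optimal path, in an environment that is no better than a fresh one.
\end{enumerate}
Suppose that the fluctuations grow substantially between two scales. By (1) and (2), so does $\Gamma$. The cheapest detour around a short interval must then usually be short, and by (3) it is too expensive by a factor of order $d$. This factor beats the number of choices of windows as long as the ratio of the two scales is a small power of $d$.

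Several ingredients have precedents. Shear arguments are used extensively in \cite{DEHP}, and Ehrhard's inequality is applied to convex functions in \cite{PV}. Estimate (2) is in the spirit of \cite{DH}. Our choice of scale is a P\'olya peak, and is related to the record scales of \cite{BSS1}.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s.law} describes the environment seen from the optimal configuration. Section~\ref{s.passage} gives bounds on passage times that are uniform in the endpoints. Section~\ref{s.loop} selects a scale and introduces the periodic model. Section~\ref{s.gaps} proves the three estimates above, and Section~\ref{s.conclusion} combines them. Throughout, $C,c>0$ are absolute constants that may change from line to line. Constants that depend on the dimension are written $C_d$.

\medskip
\noindent\textbf{Statement of AI use.} The arguments and the text were produced by an AI system.

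\section{The environment seen from the optimal configuration}\label{s.law}

In this section, we fix $N\ge1$ and a positive definite quadratic form $\cE$ on $(\R^d)^N$, with bilinear form $\cE(\cdot,\cdot)$. A \emph{configuration} is a choice of one point $(x_t,v_t)\in\Pi_t$ for each $t\in\{1,\dots,N\}$. Its energy is $\sum_tv_t-\cE(x)$, and $F$ denotes the maximal energy. The problem defining $L_N$ takes this form once the positions at integer times are optimized. These optimal positions are linear functions of $x$.

\subsection{The joint law}
Almost surely, the energies are distinct, and only finitely many exceed any given level. We write $(x,v)$ for the optimal configuration, and $\Pi^{\mathrm{off}}$ for the environment with its $N$ points removed. Let $\cB$ be a nonempty family of nonempty subsets of $\{1,\dots,N\}$. The \emph{gap} $G(\cB)>0$ is $F$ minus the best energy among the configurations that differ from the optimal one on a set of layers belonging to $\cB$. We write $G_I$ when $\cB$ consists of all the sets containing $I$.

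Given the layers other than $t$, the best energies through the points of $\Pi_t$ form a Poisson process with intensity proportional to $e^{-y}\,\d y$. Conditionally, $F$ is thus a shifted Gumbel variable, with variance $\pi^2/6$, and $G_{\{t\}}$ is a standard exponential variable.

Consider now arbitrary $(x,v)$ and an environment $\Pi'$. For $t$ in a nonempty set $B$, replace $(x_t,v_t)$ by a point $(x_t+\xi_t,w_t)\in\Pi'_t$, and put $\xi_t=0$ for $t\notin B$. The loss of energy is
\begin{equation}\label{e.loss}
 \sum_{t\in B}(v_t-w_t)+2\cE(x,\xi)+\cE(\xi).
\end{equation}

\begin{lemma}[Joint law and domination]\label{l.joint}
The law of $(x,v,\Pi^{\mathrm{off}})$ is
\[
 e^{-\sum_tv_t}\,\mathbf 1\{\text{all the losses \eqref{e.loss} are nonnegative}\}\,\d x\,\d v\,\P(\d\Pi').
\]
Given $(x,v)$, the environment $\Pi^{\mathrm{off}}$ is stochastically dominated by an unconditioned one.
\end{lemma}

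\begin{proof}
The formula is the Mecke equation \cite[Theorem~4.1]{LP}, applied in each layer. The event in the indicator is decreasing in $\Pi'$. By the Harris--FKG inequality \cite[Theorem~20.4]{LP}, it is nonpositively correlated with every bounded increasing function of $\Pi'$.
\end{proof}

\subsection{Log-concavity}
Let $\Phi$ be the standard Gaussian distribution function. We use Pr\'ekopa's theorem \cite{Pre}, which states that marginals of log-concave functions are log-concave. We also use Ehrhard's inequality \cite{Ehr} in the following form: if $f$ is a convex function of a Gaussian vector, then $y\mapsto\Phi^{-1}(\P(f\le y))$ is concave.

\begin{proposition}[Log-concavity]\label{p.logconcave}
The vector $(x,v)$ has a log-concave density. The functions $y\mapsto\P(F>y)$ on $\R$ and $z\mapsto\P(G(\cB)>z)$ on $[0,\infty)$ are log-concave. The function $y\mapsto\Phi^{-1}(\P(F\le y))$ is concave.
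\end{proposition}

\begin{proof}
\emph{Step 1: the probability of being optimal.} For $z\ge0$, let $M$ be the minimum, over all replacements, of the loss \eqref{e.loss} minus $z\mathbf 1_{\{B\in\cB\}}$. Let $\Theta(x,v,z):=\P(M\ge0)$. We claim that $\Theta$ is log-concave.

By translation invariance, the pairs $(\xi_t,w_t)$ range over Poisson processes whose law does not depend on $x$. Keep only the points with $\xi_t\in[-R,R)^d$, and cut this box into cubes of side $R/i$. In each cube, keep the highest point and move it to the center. The remaining heights $w$ are finitely many independent Gumbel variables, so their joint density is log-concave. The constraints defining $\{M\ge0\}$ are now affine in $(x,v,z,w)$. By Pr\'ekopa's theorem, the discretized version of $\Theta$ is log-concave. As $i\to\infty$ and then $R\to\infty$, the discretized minimum converges almost surely to $M$, which has no atom. The claim follows.

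\emph{Step 2: integrating out the configuration.} By Lemma~\ref{l.joint}, the density of $(x,v)$ is $e^{-\sum v_t}\Theta(x,v,0)$, and
\[
 \P(G(\cB)>z)=\int e^{-\sum v_t}\,\Theta(x,v,z)\,\d x\,\d v.
\]
The set $\{(x,v,y):\sum v_t-\cE(x)>y\}$ is convex. Pr\'ekopa's theorem thus gives the log-concavity of both tails.

\emph{Step 3: Ehrhard concavity.} The same discretization shows that $F$ is a limit of maxima of finitely many sums of independent Gumbel variables and constants. A Gumbel variable is a limit in law of normalized maxima of independent Gaussians. Hence $F$ is a limit in law of convex functions of Gaussian vectors. Its distribution function is continuous, so the concavity passes to the limit.
\end{proof}

\begin{lemma}[A gap is comparable with its mean]\label{l.gap}
Let $G=G(\cB)$. Then $\E G<\infty$, and
\[
 \P(G\le z)\le\frac{2z}{\E G}\quad(z\ge0),
 \qquad
 \P(G>z)\le2^{-z/(2\E G)}\quad(z\ge2\E G).
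\]
\end{lemma}

\begin{proof}
Write $\P(G>z)=e^{-h(z)}$, where $h$ is convex and unbounded, and $h(0)=0$. Then $h(z)/z$ is nondecreasing, so $\E G\le z+z/h(z)$. For $z\le\E G/2$, this gives $\P(G\le z)\le h(z)\le2z/\E G$. For larger $z$, the first bound is trivial. The second follows from $h(2\E G)\ge\log2$, which is Markov's inequality.
\end{proof}

\begin{lemma}[Disjoint competitors]\label{l.BK}
Let $\cF$ be generated by the layers outside a nonempty set $I$. For every $\cF$-measurable $y$ and every $z\ge0$,
\[
 \P(F>y+z\mid\cF)\le\P(F>y\mid\cF)^2+\P(G_I>z\mid\cF).
\]
\end{lemma}

\begin{proof}
Given $\cF$, the event $\{F>y\}$ is increasing, and it is witnessed by one point in each layer of $I$. If $F>y+z$ and $G_I\le z$, it has two witnesses with no common point. The BK inequality for Poisson processes \cite{vdB} bounds the probability that two increasing events occur disjointly by the product of their probabilities. We apply it to the points in a compact set, and let this set grow.
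\end{proof}

\section{Passage times with arbitrary endpoints}\label{s.passage}

This section bounds passage times uniformly in their endpoints, with constants that do not depend on $d$. Set
\[
 X_{s,t}(x,y):=L_{s,t}(x,y)+\frac{|y-x|^2}{2(t-s)},\qquad\mu_n:=\E L_n.
\]
Translating the layers by an affine function of time preserves their law. It follows that the continuous field $X_{s,t}$ is stationary on $\R^{2d}$. In particular, each $X_{s,t}(x,y)$ has the law of $L_{t-s}$.

\subsection{The scale of the fluctuations}
By Proposition~\ref{p.logconcave}, $L_n$ has the law of $\psi_n(g)$, where $g$ is a standard Gaussian and $\psi_n$ is convex and increasing. For $D\ge1$, let
\[
 b_n(D):=\psi_n(\sqrt{2D})-\psi_n(0).
\]
We have
\begin{equation}\label{e.tails}
 \P\bigl(|L_n-\psi_n(0)|>\rho\,b_n(D)\bigr)\le e^{-\rho D}\qquad(\rho\ge1).
\end{equation}
Indeed, the upper tail is log-concave in $\rho$, equals $\frac12$ at $\rho=0$, and is at most $\frac12e^{-D}$ at $\rho=1$. By convexity of $\psi_n$, the lower tail is at most $\Phi(-\rho\sqrt{2D})\le\frac12e^{-\rho D}$. Jensen's inequality and \eqref{e.tails} give
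\begin{equation}\label{e.mean}
 0\le\mu_n-\psi_n(0)\le2b_n(D),\qquad\Var L_n\le4b_n(D)^2.
\end{equation}

We will use the following union bound. If $\P(Y_i>\rho)\le2e^{-\rho D}$ for all $i\ge1$ and $\rho\ge1$, then there is a random variable $Z\ge0$ such that
\begin{equation}\label{e.union}
 Y_i\le Z+\frac{2\log i}{D}\ \text{ for all }i,
 \qquad
 \P(Z>\rho)\le4e^{-\rho D}\ \text{ for all }\rho\ge1.
\end{equation}

\begin{lemma}[Rough bounds]\label{l.rough}
The limit $p=\lim\mu_n/n$ exists and is finite, and $a_n:=np-\mu_n\ge0$. Moreover,
\[
 Q(n):=\max_{k\le n}\bigl(a_k+b_k(d)\bigr)\le C_d\sqrt n\log(2n).
\]
\end{lemma}

\begin{proof}
The Efron--Stein inequality over the layers gives $\Var L_n\le\pi^2n/6$. By Chebyshev's inequality, $b_n(d)\le C_d\sqrt n$. The point $\ga_{2n}(n)$ is the midpoint of the two adjacent Poisson points. Moving it to a nearest $y\in\Z^d$ therefore costs $2|y-\ga_{2n}(n)|^2\le d/2$, and
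\[
 L_{2n}\le X_{0,n}(0,y)+X_{n,2n}(y,0)-|y|^2/n+d/2.
\]
Enumerate $\Z^d$ by increasing norm and apply \eqref{e.tails} and \eqref{e.union}. This yields $\mu_{2n}\le2\mu_n+C_d\sqrt n\log(2n)$. Since $\mu_n$ is superadditive, summing over the scales $2^jn$ completes the proof.
\end{proof}

\subsection{Uniform bounds}
The definition of $Q$ involves deviations of probability about $e^{-d}$. This absorbs the cost of a union bound over a net in $\R^{2d}$.

\begin{lemma}[Uniform upper bound]\label{l.uniform}
Let $k\ge1$, $q\ge Q(3k)$ and $x_0,y_0\in\R^d$. There is a random variable $Z\ge0$, with $\P(Z>\rho)\le4e^{-\rho d}$ for $\rho\ge1$, such that for all $x,y\in\R^d$,
\[
 X_{0,k}(x,y)\le kp+Cq\Bigl(Z+\log\Bigl(2+\frac{|x-x_0|^2+|y-y_0|^2}{kq}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
By stationarity, we may take $x_0=y_0=0$. Let $r:=\sqrt{kq}$. Let $M$ be the maximum of $X_{0,k}$ over the centered ball of radius $r$ in $\R^{2d}$, attained at $(x,y)$. Concatenation gives
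\[
 L_{-k,2k}(0,0)\ge X_{-k,0}(0,x)+M+X_{k,2k}(y,0)-3q.
\]
Given the layers in $(0,k]$, the two outer terms are independent copies of $L_k$. By \eqref{e.mean} and Chebyshev's inequality, their sum is at least $2kp-6q$ with probability at least $\frac12$. Since $\psi_{3k}(0)\le3kp$, we deduce from \eqref{e.tails} that
\[
 \P(M>kp+10\rho q)\le2\P(L_{3k}>3kp+\rho q)\le2e^{-\rho d}\qquad(\rho\ge1).
\]
Take a maximal $r$-separated subset of $\R^{2d}$, enumerated by increasing norm. Every $z\in\R^{2d}$ is within distance $r$ of one of its points. By comparison of volumes, the index $i$ of this point satisfies
\begin{equation}\label{e.net}
 \log i\le2d\log(3+2|z|/r).
\end{equation}
It remains to apply \eqref{e.union}, with $D=d$, to the maxima over the balls of radius $r$ centered at the points of the net.
\end{proof}

\begin{lemma}[Deviation of a geodesic]\label{l.deviation}
Let $\ga$ be the geodesic of $L_{0,k}(x,y)$, with $x,y$ deterministic. For every integer $t\in[0,k]$ and every event $A$ of positive probability,
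\[
 \E\bigl[|\ga(t)|^2\bigm|A\bigr]\le2\max(|x|,|y|)^2+CkQ(3k)\Bigl(1+\frac1d\log\frac1{\P(A)}\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $\tau:=\min(t,k-t)\ge1$. Let $q:=Q(3k)$ and $R:=|\ga(t)-x-\frac tk(y-x)|$. Expanding the squares gives
\[
 \frac{R^2}{2\tau}\le\frac{kR^2}{2t(k-t)}=X_{0,t}(x,\ga(t))+X_{t,k}(\ga(t),y)-X_{0,k}(x,y).
\]
By Lemma~\ref{l.uniform}, \eqref{e.tails} and \eqref{e.mean}, the right side is at most $Cq(Z_1+Z_2+Z_3+\log(2+R^2/(\tau q)))$, where each $Z_i$ has the tail bound of that lemma. Hence $R^2\le C\tau q(1+Z_1+Z_2+Z_3)$. Finally, the tail bound implies $\E[Z_i\mid A]\le C(1+d^{-1}\log(1/\P(A)))$.
\end{proof}

A crude estimate suffices between integer times.

\begin{lemma}[Half steps]\label{l.half}
There are identically distributed random variables $M_t$, with $\E e^{M_t/4}\le C_d$, such that the following holds. If a path $\ga$ is optimal on $[t-1,t]$ given its endpoints, and $z:=\frac12(\ga(t-1)+\ga(t))$, then
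\[
 |\ga(t-\tfrac12)-z|^2\le M_t+C_d\log(2+|z|).
\]
\end{lemma}

\begin{proof}
The point used by $\ga$ maximizes $v-2|x-z|^2$ over $\Pi_t$. The left side is thus at most
\[
 \max_{\Pi_t}\bigl(v-|x-z|^2\bigr)-\max_{\Pi_t}\bigl(v-2|x-z|^2\bigr).
\]
This field is stationary in $z$. On a unit ball, it is bounded by a difference of two shifted Gumbel variables, which has an exponential moment of order $\frac14$. We conclude by summing over a covering of $\R^d$ by unit balls.
\end{proof}

\section{The loop model at a peak scale}\label{s.loop}

From now on, $d$ is larger than a suitable absolute constant, and $\al:=\al_d\le\frac12$. Until Step~3 of Section~\ref{s.conclusion}, we assume, for a contradiction, that
\begin{equation}\label{e.hypothesis}
 \sup_kQ(k)/k^\al=\infty.
\end{equation}

\subsection{Choice of the scales}
There are arbitrarily large integers $n$ such that, with $Q_*:=Q(n)$,
\begin{equation}\label{e.peak}
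 Q(k)\le q(k):=Q_*\max\bigl((k/n)^\al,(k/n)^{2/3}\bigr)\qquad\text{for all }k\ge1.
\end{equation}
Indeed, by \eqref{e.hypothesis}, there are arbitrarily large $n_0$ that maximize $Q(k)/k^\al$ over $k\le n_0$. By Lemma~\ref{l.rough}, some $n$ maximizes $Q(k)/k^{2/3}$ over $k\ge n_0$. This gives \eqref{e.peak} for $k\ge n_0$. For $k\le n_0$, we have $Q(k)\le(k/n_0)^\al Q(n_0)\le(k/n)^\al Q_*$.

We fix such an $n$, large in terms of $d$. The function $q(k)$ is increasing and $q(k)/k$ is decreasing, so $Q(3k)\le3q(k)$. We set
\[
 \Lambda:=\log d,\qquad K:=\lceil d^{1/3}\rceil,\qquad N:=Kn,\qquad m:=\lceil n/K\rceil.
\]
The errors coming from the scales $m$ and $N$ will be bounded by multiples of
\begin{equation}\label{e.error}
 \ep:=\Lambda\Bigl(q(m)+\frac nNq(N)\Bigr)\le\Lambda\bigl(2K^{-\al}+K^{-1/3}\bigr)Q_*\le3\Lambda^{-7}Q_*.
\end{equation}
The value of $\al$ was chosen so that $K^{-\al}\le\Lambda^{-8}$.

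\subsection{The optimal loop}
A \emph{loop} is a path on $[0,N]$ with $\ga(0)=\ga(N)$. When dealing with loops, we read times and layers modulo $N$. For an interval $J=(s,t]$ with integer ends, we define
\[
 H_J(\ga):=\cA(\ga|_{[s,t]})-\frac1{N^2}\sum_{u=s+1}^t|\ga(u)|^2,\qquad H:=H_{(0,N]}.
\]
We call the subtracted sum the penalty. Until the end of the proof by contradiction, $\ga$ denotes the loop that maximizes $H$, and $F:=H(\ga)$. This problem is of the form considered in Section~\ref{s.law}. It is invariant in law under rotations of time and under orthogonal transformations of $\R^d$. In particular, $\E H_J(\ga)=|J|\,\E F/N$. We set
\[
 T(k):=\frac{\E|\ga(k)-\ga(0)|^2}{dk},\qquad\Gamma(k):=\E G_{(0,k]}.
\]
The function $\Gamma$ is nondecreasing.

\begin{lemma}[A priori bounds]\label{l.apriori}
We have
\begin{gather}
 |\E F-Np|\le Cq(N),\qquad\E|\ga(0)|^2\le CNq(N),\label{e.location}\\
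 d\,T(k)\le Cq(k)\log(2N/k)\qquad(1\le k\le N).\label{e.T}
\end{gather}
Moreover, if $e$ is a unit vector and $m\le k\le n$, then
\begin{equation}\label{e.modulus}
 \E\max_{t\in[0,k]}|e\cdot(\ga(t)-\ga(0))|^2\le C\Lambda kq(k)/d.
\end{equation}
\end{lemma}

\begin{proof}
Testing $H$ on the geodesic $\ga_N$ and using Lemma~\ref{l.deviation}, we get $\E F\ge Np-Cq(N)$. Let $R^2:=\E|\ga(0)|^2$, which is finite by Proposition~\ref{p.logconcave}. By Lemma~\ref{l.uniform} and Jensen's inequality,
\[
 \E F\le\E X_{0,N}(\ga(0),\ga(0))-\frac{R^2}N\le Np+Cq(N)\log\Bigl(2+\frac{R^2}{Nq(N)}\Bigr)-\frac{R^2}N.
\]
These two bounds imply \eqref{e.location}. In the same way,
\[
 \tfrac12d\,T(k)\le\E X_{0,k}(\ga(0),\ga(k))-\E H_{(0,k]}(\ga)\le Cq(k)\log\frac{2N}k+C\frac kNq(N),
\]
which gives \eqref{e.T}.

The increments of $e\cdot\ga$ have log-concave laws, by Proposition~\ref{p.logconcave}. Their $L^4$ norms are therefore at most $C$ times their $L^2$ norms \cite{Bor}. Decompose each integer $t\le k$ in base two. At the dyadic scale $j$, there are at most $k/j$ increments to consider. The $L^2$ norm of the maximum over integer times is thus at most
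\[
 C\sum_{j\le k\ \text{dyadic}}(k/j)^{1/4}\sqrt{jT(j)}\le C\sqrt{\Lambda kq(k)/d},
\]
where we used \eqref{e.T} and $N/k\le K^2$. By Lemma~\ref{l.half} and \eqref{e.location}, the half steps add at most $C_d\log N$ to the left side of \eqref{e.modulus}. This is negligible, since $n$ is large in terms of $d$.
\end{proof}

\section{Three estimates on the gaps}\label{s.gaps}

We now prove the three estimates announced in the introduction, in the setting of Section~\ref{s.loop}.

\subsection{Shearing one coordinate}

\begin{proposition}[Upper bound on the gap]\label{p.shear}
If $m\le k\le n$ and $10k\le\ell\le N/2$, then
\begin{equation}\label{e.shear}
 \Gamma(k)\le CT(\ell)+C\,\frac k\ell\,\frac{\Lambda q(k)}d.
\end{equation}
In particular, $\Gamma(k)\le C\Lambda q(k)/d$.
\end{proposition}

\begin{proof}
Let $e$ be a unit vector and $h>0$. Let $\varphi$ be affine on $[0,\ell]$ and on $[\ell,N]$, with $\varphi(0)=\varphi(N)=0$ and $\varphi(\ell)=he$. Translate each layer $t$ by $\varphi(t-\frac12)$. The new environment has the same law as the old one, and we mark its objects with a prime. Since $\ga+\varphi$ is a loop in the new environment,
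\[
 \Delta:=F'-H'(\ga+\varphi)\ge0.
\]
Expand $H'(\ga+\varphi)$ around $H(\ga)=F$. The terms that are linear in $\ga$ have mean zero by symmetry, and $\E F'=\E F$. Hence
\[
 \E\Delta=\frac12\int_0^N|\dot\varphi|^2+\frac1{N^2}\sum_{u=1}^N|\varphi(u)|^2\le\frac{2h^2}\ell.
\]

We take $h^2:=C(\ell T(\ell)+\Lambda kq(k)/d)$, with $C$ large. By Chebyshev's inequality and \eqref{e.modulus}, the following holds with probability at least $0.9$, for both $e\cdot\ga$ and $e\cdot\ga'$. The increment over $[0,\ell]$ is at most $h/20$ in absolute value, and on each of $[0,k]$ and $[\ell,\ell+k]$ the function stays within $h/10$ of its initial value.

On this event, $f:=e\cdot(\ga+\varphi-\ga')$ satisfies $\max(|f(0)|,|f(\ell)|)\ge0.45h$. Moreover, $f$ moves by at most $0.3h$ on each of the two intervals, so it has no zero on one of them. Therefore
\[
 \Delta\ge\min\bigl(G'_{(0,k]},G'_{(\ell,\ell+k]}\bigr).
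\]
By Lemma~\ref{l.gap}, each of these gaps exceeds $\Gamma(k)/20$ with probability at least $0.9$. Thus $\E\Delta\ge c\,\Gamma(k)$, which proves \eqref{e.shear}. For the last assertion, take $\ell=10k$ and use \eqref{e.T}.
\end{proof}

\subsection{From gaps to fluctuations}
A small gap forces $F$ to concentrate, by Lemma~\ref{l.BK}. We transfer this concentration to point-to-point passage times by pinning the loop to a net.

\begin{proposition}[Lower bound on the gap]\label{p.transfer}
We have $Q_*\le Cd\Lambda^2\,\Gamma(n)$.
\end{proposition}

\begin{proof}
By \eqref{e.error}, it suffices to show that $a_j+b_j(d)\le Cd\Lambda^2\Gamma(n)+C\ep$ for every $j\le n$. For $j\le2m$, this follows from \eqref{e.peak}. We thus fix $j\in(2m,n]$, and write $I:=(0,j]$ and $\psi:=\psi_j$.

\emph{Step 1: pinning the loop.} Resample the layers in $(-m,m]$ and in $(j-m,j+m]$, and let $\ga'$ be the optimal loop in the resampled environment. Take a maximal $r$-separated subset of $\R^{2d}$, with $r:=\sqrt{mq(m)}$. Let $(x,y)$ be a point of this net within distance $r$ of
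\[
 \tfrac12\bigl(\ga'(-m)+\ga'(m),\ \ga'(j-m)+\ga'(j+m)\bigr).
\]
We define a loop $\ga^\circ$ in the original environment. It agrees with $\ga'$ outside the two resampled intervals, and satisfies $\ga^\circ(0)=x$ and $\ga^\circ(j)=y$. On the four remaining intervals of length $m$, it follows geodesics.

Let $J$ be one of these four intervals. The original layers in $J$ are independent of $\ga'$. The mean action of $\ga^\circ$ on $J$ is therefore $\mu_m$ minus the mean of the quadratic term, which is at most $C\Lambda q(m)$ by \eqref{e.T}. By Lemma~\ref{l.deviation} and \eqref{e.location}, the mean penalty on $J$ is at most $C\frac mNq(N)\le Cq(m)$. Hence $\E H_J(\ga^\circ)\ge mp-C\ep$. On the rest of the circle, $\ga^\circ$ collects $\E F/N$ per unit time on average. Using \eqref{e.location} again, we obtain
\begin{equation}\label{e.pinned}
 \E[F-H(\ga^\circ)]\le C\ep,
 \qquad
 \E X_{0,j}(x,y)\ge\E H_I(\ga^\circ)\ge jp-C\ep.
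\end{equation}

\emph{Step 2: the size of the net.} We have $\E[|x|^2+|y|^2]\le CNq(N)\le CK^4r^2$. Let $\cN$ be the set of points of the net of squared norm at most $CNq(N)$, with $C$ so large that $\P((x,y)\in\cN)\ge0.99$. By \eqref{e.net}, we can choose $D:=Cd\Lambda$ such that $|\cN|\le e^D/100$, and such that the index $i$ of $(x,y)$ satisfies $\E\log i\le D$.

By \eqref{e.tails} and \eqref{e.union}, $\E X_{0,j}(x,y)\le\psi(0)+Cb_j(D)$. With \eqref{e.pinned}, this gives $a_j\le Cb_j(D)+C\ep$. Since $b_j(d)\le b_j(D)$ and $D\log D\le Cd\Lambda^2$, it remains to prove that
\begin{equation}\label{e.goal}
 b_j(D)\le CD(\log D)\Gamma(n)+C\ep.
\end{equation}

\emph{Step 3: an upper bound on the conditional tail of $F$.} Let $\cF$ be generated by the layers outside $I$. For $(x_1,y_1)\in\cN$, consider the maximum of $H_{(j,N]}$ over the paths from $y_1$ to $x_1$, minus $|y_1-x_1|^2/(2j)$. Let $S$ be the largest of these values, attained at $(x_*,y_*)$. Both $S$ and $(x_*,y_*)$ are $\cF$-measurable.

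If $(x,y)\in\cN$, then $H(\ga^\circ)\le S+\max_{\cN}X_{0,j}$. With $u:=\sqrt{2D}$, this maximum exceeds $\psi(u)$ with probability at most $0.01$. Since $F\ge H(\ga^\circ)$, Markov's inequality and \eqref{e.pinned} give
\[
 \P(F>y_0)\le0.03,\qquad\text{where }y_0:=S+\psi(u)+C\ep.
\]
By Lemma~\ref{l.gap}, we can take $z:=CD\,\Gamma(n)$ such that $\P(G_I>z)\le e^{-6D}/100$. We may therefore fix a realization of the layers outside $I$ for which
\[
 \P(F>y_0\mid\cF)\le\tfrac14,\qquad\P(G_I>z\mid\cF)\le e^{-6D}.
\]
By Lemma~\ref{l.BK} and induction on $l$, we have $\P(F>y_0+lz\mid\cF)\le\max(2^{-2^l-1},2e^{-6D})$. Consequently,
\begin{equation}\label{e.upper}
 \P(F>y_0+Cz\log D\mid\cF)\le2e^{-6D}.
\end{equation}

\emph{Step 4: a lower bound on the same tail.} Given $\cF$, the event $A:=\{X_{0,j}(x_*,y_*)>\psi(2u)\}$ has probability $\Phi(-2u)\ge e^{-5D}$. By Lemma~\ref{l.deviation}, the mean penalty of the corresponding geodesic, given $A$, is at most
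\[
 \frac{Cj}{N^2}\bigl(Nq(N)+\Lambda jq(j)\bigr)\le C\ep.
\]
We close this geodesic into a loop with the path that defines $S$. Markov's inequality gives
\[
 \P(F>S+\psi(2u)-C\ep\mid\cF)\ge\tfrac12e^{-5D}>2e^{-6D}.
\]
Comparing with \eqref{e.upper}, we find that $\psi(2u)-\psi(u)\le Cz\log D+C\ep$. By convexity, $b_j(D)=\psi(u)-\psi(0)\le\psi(2u)-\psi(u)$, and \eqref{e.goal} follows.
\end{proof}

\subsection{Detours with prescribed ends}
For integers $s<t$, let $\cB_{s,t}$ be the family of sets of layers that contain $(s,t]$, but contain neither all of $(s-m,s]$ nor all of $(t,t+m]$. The corresponding loops avoid $\ga$ during $(s,t]$ and meet it in each of the two adjacent windows. The next estimate is where we gain a factor $d$.

\begin{proposition}[Cost of a detour]\label{p.detour}
If $\ell:=t-s+2m\le4n$, then
\[
 \E G(\cB_{s,t})\ge\tfrac14d\,T(\ell)-C\ep.
\]
\end{proposition}

\begin{proof}
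Let $J:=(s-m,t+m]$, $x:=\ga(s-m)$ and $x':=\ga(t+m)$.

\emph{Step 1: reduction to a single detour.} The best competitor $\tilde\ga$ shares a Poisson point with $\ga$ in each window. Exchanging the arcs between these two points produces two loops whose energies add up to $H(\ga)+H(\tilde\ga)$. Neither energy exceeds $H(\ga)$, so both are at least $H(\tilde\ga)$. One of these loops agrees with $\ga$ outside $J$ and uses only points of $\Pi^{\mathrm{off}}$ during $(s,t]$. We drop its penalty on $J$ and split its action at the times $s$ and $t$. This gives
\begin{equation}\label{e.split}
 G(\cB_{s,t})\ge H_J(\ga)-U-U'-V,
\end{equation}
where
\begin{gather*}
 U:=\max_y\Bigl(X_{s-m,s}(x,y)-\frac{|y-x|^2}{4m}\Bigr),\qquad
 U':=\max_{y'}\Bigl(X_{t,t+m}(y',x')-\frac{|y'-x'|^2}{4m}\Bigr),\\
 V:=\max_{y,y'}\Bigl(L^{\mathrm{off}}_{s,t}(y,y')-\frac{|y-x|^2}{4m}-\frac{|y'-x'|^2}{4m}\Bigr),
\end{gather*}
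and $L^{\mathrm{off}}$ is the passage time in $\Pi^{\mathrm{off}}$.

\emph{Step 2: the windows.} We apply Lemma~\ref{l.uniform} with $x_0=y_0=0$. The quadratic term in $U$ absorbs the logarithmic growth in $y-x$, so
\[
 U\le mp+Cq(m)\Bigl(Z+\log\Bigl(2+\frac{|x|^2}{mq(m)}\Bigr)\Bigr).
\]
By \eqref{e.location}, $\E U\le mp+C\ep$. The same holds for $U'$.

\emph{Step 3: the middle part.} The variable $V$ is increasing in $\Pi^{\mathrm{off}}$. By Lemma~\ref{l.joint}, its conditional mean given the optimal configuration is at most the mean of $\hat V$, the same quantity computed in a fresh environment with $x$ and $x'$ held fixed. Let $(y,y')$ attain $\hat V$, and add $2m$ fresh layers on each side. The quadratic terms in $\hat V$ are exactly those of passage times over a duration $2m$. Hence
\[
 \hat L_{s-2m,t+2m}(x,x')\ge\hat X_{s-2m,s}(x,y)+\hat V+\hat X_{t,t+2m}(y',x').
\]
The added layers are independent of $(y,y')$. Taking expectations over the fresh environment, we obtain
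\[
 \E\hat V\le\mu_{\ell+2m}-\frac{|x'-x|^2}{2(\ell+2m)}-2\mu_{2m}\le(\ell-2m)p+2a_{2m}-\frac{|x'-x|^2}{4\ell}.
\]
Averaging over $x$ and $x'$ gives $\E V\le(\ell-2m)p+C\ep-\frac14d\,T(\ell)$. Finally, $\E H_J(\ga)\ge\ell p-C\ep$ by \eqref{e.location}. We insert these bounds into \eqref{e.split}.
\end{proof}

\section{Bounding the exponents}\label{s.conclusion}

We first show that the three estimates of Section~\ref{s.gaps} are incompatible, and then return to the point-to-point problem.

\begin{proof}[Proof of Theorem~\ref{t.main}]
\emph{Step 1: an intermediate scale.} Assume \eqref{e.hypothesis}. Propositions~\ref{p.shear} and~\ref{p.transfer}, together with \eqref{e.error}, give
\begin{equation}\label{e.Gamma}
 \frac{cQ_*}{d\Lambda^2}\le\Gamma(n)\le\frac{C\Lambda Q_*}d,
 \qquad
 \Gamma(m)\le\frac{CQ_*}{d\Lambda^7}.
\end{equation}
Let $k$ be the largest integer such that $\Gamma(k)\le\Gamma(n)/100$. Since $d$ is large, we have $m\le k<n$.

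\emph{Step 2: detours of intermediate duration are expensive.} Let $k\le\ell\le4n$ and $i:=\lceil\Lambda^4\rceil$, so that $10(k+1)\le i\ell\le N/2$. The triangle inequality gives $T(i\ell)\le iT(\ell)$. Applying \eqref{e.shear} to $k+1$ and $i\ell$, we get
\[
 \frac{\Gamma(n)}{100}<\Gamma(k+1)\le C\Lambda^4T(\ell)+\frac{CQ_*}{d\Lambda^3}.
\]
By \eqref{e.Gamma}, the last term can be absorbed in the left side, and $d\,T(\ell)\ge c\Lambda^{-6}Q_*$. Proposition~\ref{p.detour} and \eqref{e.error} then yield
\begin{equation}\label{e.expensive}
 \E G(\cB_{s,t})\ge c\Lambda^{-6}Q_*\qquad\text{whenever }k\le t-s+2m\le4n.
\end{equation}

\emph{Step 3: the contradiction.} Consider a set of layers that contains $(0,k]$. If it contains neither $(-n,0]$ nor $(k,k+n]$, then it belongs to $\cB_{-jm,\,k+j'm}$ for some integers $0\le j,j'<n/m$. There are at most $K^2$ such families, and \eqref{e.expensive} applies to each of them. Thus $G_{(0,k]}$ is at least the minimum of their gaps and of two gaps with mean $\Gamma(n)$. With $z:=2\Gamma(k)\le\Gamma(n)/50$, Markov's inequality, Lemma~\ref{l.gap} and \eqref{e.Gamma} give
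\[
 \frac12\le\P(G_{(0,k]}\le z)\le\frac{4z}{\Gamma(n)}+\frac{CK^2\Lambda^6z}{Q_*}\le\frac2{25}+\frac{CK^2\Lambda^7}d.
\]
Since $K^2\le4d^{2/3}$, this is impossible for large $d$. Hence \eqref{e.hypothesis} fails, that is,
\begin{equation}\label{e.final}
 Q(n)\le C_dn^{\al}\qquad\text{for every }n\ge1.
\end{equation}

\emph{Step 4: the upper bounds.} From here on, $n$ is arbitrary. By \eqref{e.tails} and \eqref{e.mean},
\[
 \P\bigl(|L_n-np|>(\rho+2)Q(n)\bigr)\le e^{-\rho d}\qquad(\rho\ge1).
\]
With \eqref{e.final}, this proves the first bound in \eqref{e.main}. Let $A_t$ be the event that $t$ is the first time at which $|\ga_n|$ attains its maximum over the integers. We apply Lemma~\ref{l.deviation} to each $A_t$, and use $\sum_t\P(A_t)\log(1/\P(A_t))\le\log(n+1)$. Adding the half steps by Lemma~\ref{l.half}, we obtain
\[
 \E\max_{[0,n]}|\ga_n|^2\le C_dn^{1+\al}\log(2n).
\]

\emph{Step 5: the lower bounds.} Conditioning on all the layers but one gives $\Var L_n\ge\pi^2/6$, so $\chi(d)\ge0$. For $n\ge2$, let $t:=\lfloor n/2\rfloor$. Let $\varphi$ be affine on $[0,t]$ and on $[t,n]$, with $\varphi(0)=\varphi(n)=0$ and $|\varphi(t)|^2=n/1000$. We shear the environment as in the proof of Proposition~\ref{p.shear}. The loss of $\ga_n+\varphi$ relative to the new geodesic $\ga_n'$ has mean $\frac12\int|\dot\varphi|^2\le0.003$. The gap $G'_{\{t\}}$ is a standard exponential variable. With probability at least $0.8$, the loss is below $0.1$ and the gap is above $0.1$, so the two paths use the same point of layer $t$. On this event,
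\[
 |\ga_n'(t-\tfrac12)-\ga_n(t-\tfrac12)|^2=|\varphi(t-\tfrac12)|^2\ge n/4000.
\]
Since $\ga_n$ and $\ga_n'$ have the same law, $\E|\ga_n(t-\frac12)|^2\ge cn$. This completes the proof of \eqref{e.main}, and the bounds on $\chi(d)$ and $\zeta(d)$ follow.
\end{proof}

\end{document}
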